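# Online Box Packing with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Box packing asks for a placement of axis-parallel d-dimensional boxes, without rotation, into the fewest unit cubes or into a strip of least height. We study the online problem, with irrevocable positions, when the algorithm receives a short prediction. For every fixed d ≥ 2 and ε > 0, frequency predictions of O(log n) bits give asymptotic consistency (19/12)^d + ε for bins and (19/12)^(d−1) + ε for strips. If side lengths avoid one fixed, arbitrarily short interval (1/6 − η, 1/6], the base 19/12 improves to 3/2.

On these inputs the base 3/2 is optimal: no algorithm with o(n) bits of any kind has consistency below (3/2)^(d−1). Their optimal consistency is therefore determined exactly for strips, and within a factor 3/2 for bins. For the planar strip it is 3/2 with no restriction on the lengths.

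The analysis also gives an offline asymptotic ((19/12)^(d−1) + ε)-approximation for arbitrary boxes, improving Caprara's 1.691^(d−1). Finally, no finite prediction, however long, gives a deterministic algorithm consistency below 577/576 for squares with real sizes.

## 1 Introduction

An instance of *box packing* is a sequence of n items, each a d-dimensional box with sides in (0, 1]. Items must be placed by translation, with disjoint interiors. In the *bin* version they go into unit cubes, and the cost is the number of cubes used. In the *strip* version they go into [0, 1]^(d−1) × [0, ∞), and the cost is the height used. The dimension d ≥ 2 is fixed.

An online algorithm fixes the bin and position of each item before seeing the next one. Its asymptotic competitive ratio is the infimum of the numbers c for which Alg(σ) ≤ c·Opt(σ) + O(1) on all inputs σ. All ratios in this paper are asymptotic. For bins, harmonic algorithms approach the ratio Π^d, where Π ≈ 1.691 [7, 10]. For rectangles, a ratio of 2.5545 is achievable [13].

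In the prediction model, the algorithm first receives a string describing the input. Its *consistency* is its ratio when the string is correct, and its *robustness* is its ratio when the string is arbitrary [17]. A correct string is also called *advice*. In one dimension, constant advice gives a ratio close to 1.47012 [1], and sublinear advice cannot beat 4 − 2√2 [18]. Linear advice gives 1 + ε [19]. Predictions of item frequencies were studied in [2].

For squares, Kamali and López-Ortiz [15] obtained ratio 1.84 with O(log n) bits. Durocher, Kamali and Zamani Nezhad [9] obtained consistency 1.78 and robustness 5.89 by predicting the frequencies of a few size classes and reserving placeholders. They suggested box packing as a next problem. We ask how well frequencies and placeholders can perform for boxes, and whether any other short prediction can do substantially better.

### 1.1 Contribution

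Fix 0 < η ≤ 1/50. Call an input *regular* if none of its side lengths lies in (1/6 − η, 1/6]. For strips, the condition concerns only the first d − 1 sides. The parameter η can be arbitrarily small, and it affects only additive constants and the constant in the prediction size.

- We give an algorithm, Round-Reserve-Pack (Rrp), that uses O(log n) bits of frequency predictions. Its consistency is at most β^d + ε for bins and β^(d−1) + ε for strips. Here β = 19/12 for arbitrary inputs, and β = 3/2 for regular inputs and for the planar strip (Theorems 6 and 7).

- For bins, multiplying the consistency bound by 1 + λ buys robustness (1 + 1/λ)Π^d + ε (Theorem 8).

- Every algorithm with o(n) prediction bits, even a randomized one, has consistency at least (3/2)^(d−1), already on regular inputs (Theorem 9). Thus, on regular inputs, frequency predictions are optimal among all sublinear predictions for strips. For bins they are optimal within a factor 3/2 in every dimension.

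- For squares with real sizes, every deterministic algorithm has consistency at least 577/576, whatever the finite length of its prediction (Theorem 10). So the result of [19] has no analogue for squares.

- Offline, arbitrary boxes can be packed into bins with asymptotic ratio (19/12)^(d−1) + ε in O(n log n) time (Theorem 11). The best published ratios we know of are Π^(d−1) in general [6] and about 2.54 for d = 3 [16]. Ours is below 2.507 + ε for d = 3.

The main step bounds the cost of rounding all sides up to a fixed grid. The factor 3/2 is familiar in low dimensions. Boyar et al. [4] observed that rounding can cost this much on the line. Jansen and Prädel [14] obtained an offline 3/2-approximation for rectangles by rounding, and Bansal and Khan [3] proved a 3/2 barrier for input-agnostic rounding. Like the conservative scales of Fekete and Schepers [11], our argument transforms one coordinate at a time. Unlike them, it is randomized and may delete or duplicate an item.

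## 2 Round-Reserve-Pack (RRP) Algorithm

Rrp groups items into containers of constantly many shapes and reserves a placeholder for each predicted container. The use of containers and placeholders follows [9, 15], and planning from predicted frequencies follows [2, 4].

**Item Classification.** Let ε = 1/m for a large integer m, and let θ = η/2. Define

γ₁ = 1/⌈max(m, 10/θ)⌉,  γ_(j+1) = γ_j⁴,  κ = γ_(m+1),  N = 6m²/κ.

A side of length ℓ is *tiny* if ℓ ≤ εκ. Its *rounded length* ℓ̂ is κ if it is tiny, and ⌈Nℓ⌉/N otherwise. A side that is not tiny satisfies ℓ̂ ≤ (1 + ε)ℓ. Moreover, ℓ ≤ 1/k implies ℓ̂ ≤ 1/k for k ∈ {1, 2, 3, 6}.

The *class* of an item records its d rounded lengths and which of its sides are tiny. A *container* of a class is a box with those rounded lengths. Throughout, O(ε) hides factors depending only on d, while O(1) may depend on d, ε and η.

**Lemma 1.** Items of one class, with total volume V, can be packed online into at most (1 − ε)^(−2d)·V/v + O(1) containers, where v is the volume of a container.

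*Proof.* We use shelves, as in [8]. Ignore the sides that are not tiny, which loses a factor of at most 1 + ε for each. After scaling, we must pack r-dimensional boxes with sides at most ε into unit cubes. We show by induction on r that (1 − ε)^(−2r) times their volume, plus O(1), cubes suffice.

For r = 0, each item takes one container. For r > 0, round the first side up to a number ε(1 − ε)^i. Pack the items with equal rounded value recursively into slabs of that thickness, and stack the slabs by Next Fit as they are opened. Rounding and stacking each lose a factor of at most 1/(1 − ε). The additive terms of all recursive calls contribute total thickness O(1), because Σ_i ε(1 − ε)^i = 1. □

**Preprocessing.** The prediction gives, for each class τ, the number f_τ of containers opened by Lemma 1. For a class without tiny sides, this is simply its number of items. The prediction has O(log n) bits.

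A *configuration* is a multiset of containers that fits in one bin, and there are O(1) configurations. Rrp solves the linear program that covers the demands f_τ with the fewest configurations, and rounds every variable up. The result is a *plan* whose bins contain a placeholder for each predicted container. A planned bin is charged only when it receives an item.

**Online Packing.** Rrp runs Lemma 1 on each class. A newly opened container takes a free placeholder of its class. If the prediction is wrong and none remains, the container takes a new bin.

## 3 Consistency Analysis

**Overview.** We turn each bin of Opt into a random configuration. Rounding can make a full bin overflow, so some items must be deleted. Containers of one class are interchangeable, however, so an item deleted in one outcome can be compensated by several copies in another.

All intervals below are open. A *copy map* assigns to every interval I ⊆ (0, 1) of length ℓ a possibly empty set of disjoint intervals of length ℓ̂ in (0, 1), called its copies. Copies of disjoint intervals must be disjoint. We seek a random copy map under which the expected total length of the copies of I is about ℓ/β or more.

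We obtain it from probability measures. A measure μ offers I a room of length μ(I), and disjoint intervals receive disjoint rooms. Fix 0 < γ ≤ θ/10. We say that μ *misses* 1 − μ(I), and that it *gives k copies* to I if

(1) μ(I) ≥ (k + γ)ℓ, or

(2) (1 + γ)(1 − μ(I)) ≤ 1 − kℓ.

These conditions leave spare room for rounding, except when I is very short or receives almost the whole bin. Lemma 5 handles both exceptions.

We use six measures: A, B, C and U from Table 1, and the reflections A′ and B′ of A and B about 1/2.

| Measure | Density (zero elsewhere) | Atom |
|---|---|---|
| A | 3 + θ on (0, 1/6 − θ); 5/2 on (1/6 − θ, 1/6); 3 − θ on (1/6, 1/3) | θ/2 + θ² at 1/6 |
| B | 5/4 on (0, 1/3); 5/2 on (1/3, 3/8); 8/5 on (3/8, 1/2) | 67/240 at 1/3 |
| C | 8/5 on (1/3, 3/8) and (5/8, 2/3); 5/2 on (3/8, 5/8) | 29/120 at 1/2 |
| U | 1 + γ on (γ, 1 − γ) | γ + 2γ² at 1/2 |

*Table 1: Probability measures used in the analysis.*

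The table yields three facts.

- **(F1)** A(0, 1/6) ≤ 1/2 − θ/3, and A(x, 1/3) ≥ (3 − θ)(1/3 − x) for 0 ≤ x ≤ 1/3. For x < 1/6, the latter follows from A(0, x) ≤ (3 + θ)x.
- **(F2)** B(y, 1/2) ≤ 1.9(1/2 − y) for 1/3 ≤ y ≤ 1/2.
- **(F3)** The densities of the six measures sum to at least 4 almost everywhere.

Write I = (x, y), ℓ = y − x and z = 1 − y. In the next three lemmas, each of x and z is either zero or at least γ. By symmetry, we assume x ≤ z.

**Case I: The interval is longer than 1/2.**

**Lemma 2.** If ℓ > 1/2, at least four of the six measures give I a copy.

*Proof.* Here x < 1/4, z < 1/2 and 1 − ℓ = x + z. Three measures always give a copy.

- If z = 0, then U(I) = 1 and (2) holds. Otherwise U(I) ≥ (1 + γ)(ℓ − γ) + γ + 2γ², and (1) holds.
- B misses 5x/4, while x + z ≥ 2x. So (2) holds.
- C misses at most (5/2)·max(z − 1/3, 0) ≤ 5z/6. So (2) holds.

A fourth measure satisfies (2) in each of the following situations.

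- If z < 1/3 and z ≤ 3x, then B′ misses 5z/4, while x + z ≥ 4z/3.
- If 3x < z < 1/3, then A misses at most (3 + θ)x, while x + z ≥ 4x.
- If z ≥ 1/3, then x < 1/6. The function A(0, x) − x increases on this range, so (F1) gives A(0, x) ≤ x + 1/3 − θ/3. Since γ·A(0, x) ≤ θ/3, we obtain (1 + γ)A(0, x) ≤ x + z. □

**Case II: The interval has length at most 1/2 and touches a wall.** Call such an interval *exceptional* if its length lies in (1/6 − θ, 1/6].

**Lemma 3.** If ℓ ≤ 1/2 and x = 0, the six measures give I at least four copies in total, or at least three if I is exceptional.

*Proof.* If ℓ > 1/3, then A misses nothing and B misses at most 1.9(1/2 − ℓ). Each gives two copies by (2).

If ℓ ≤ 1/3, then B gives one copy by (1). For ℓ > 1/6, A misses (3 − θ)(1/3 − ℓ), and gives three copies by (2) because (1 + γ)(3 − θ) ≤ 3. For ℓ ≤ 1/6 − θ, it gives three copies by (1). In the exceptional range it gives two by (1). □

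**Case III: The interval has length at most 1/2 and touches no wall.**

**Lemma 4.** If ℓ ≤ 1/2 and x ≥ γ, the six measures give I at least four copies in total.

*Proof.* U gives one copy by (1). We find three more.

(a) *y ≤ 1/3.* By (1), A gives two and B gives one.

(b) *x < 1/3 < y ≤ 1/2.* By (F2), B misses at most 1.9(1/2 − ℓ), so it gives two. If 1/3 − x ≥ 0.35ℓ, then A(I) ≥ 1.04ℓ by (F1). Otherwise C(I) ≥ (8/5)(0.65ℓ) = 1.04ℓ. So A or C gives one.

(c) *1/3 ≤ x and y ≤ 1/2.* Both B(I) and C(I) are at least 1.6ℓ, and their sum is 4.1ℓ. One of the two measures gives two copies, and the other gives one.

(d) *1/3 ≤ x and y > 1/2.* Since x ≤ z, the interval lies in (1/3, 2/3) and contains 1/2. So C misses at most (5/2)(1/3 − ℓ), and gives three by (2).

(e) *x < 1/3 and y > 1/2.* We have B(I) ≥ 7/12 and C(I) ≥ 149/240, so each gives one. The last copy is found as follows.

- If x < 1/6, then A(I) ≥ 1/2 + θ/3, and A gives one.
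- If x ≥ 1/6 and y ≥ 5/8, put t = max(2/3 − y, 0). Then C misses 8t/5, while 1 − 2ℓ ≥ 2t. So C gives two.
- If x ≥ 1/6 and y < 5/8, then C(I) = 149/240 + (5/2)(y − 1/2) ≥ 3(y − 1/3) + 7/120. With (F1), this yields A(I) + C(I) ≥ 3ℓ + 0.05. Hence A gives one or C gives two. □

**Wrapping up.** We now turn rooms into copies of the rounded lengths.

**Lemma 5.** There is a random copy map under which the copies of every interval of length ℓ have expected total length at least (1 − 12ε)ℓ/β, with β = 19/12. There is another that achieves this with β = 3/2 for every ℓ outside (1/6 − η, 1/6].

*Proof.* Choose j uniformly from {1, …, m}, and put γ = γ_j. Give each of the six measures weight 1. For β = 19/12, add the unit masses D at 1/12 and D′ at 11/12, each with weight 1/6. The total weight is 4β in both versions. Choose a measure μ with probability proportional to its weight.

Divide (0, 1) into cells of length w = γ³, numbered from 0, and choose ξ uniformly from (0, 1). The *sample point* of cell i is the μ-quantile of (i + ξ)w. The room of I consists of the cells whose sample points lie in I. Fill it with as many intervals of length ℓ̂ as fit.

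The cells of a room are consecutive, and disjoint intervals receive disjoint rooms. So this is a copy map. The quantile function is monotone, and the preimage of I under it has length μ(I). Consequently:

- the room has length at least μ(I) − w;
- its expected length is μ(I);
- it is all of (0, 1) with probability at least 1 − (1 − μ(I))/w.

Fix I. Consider the numbers ℓ, x and z, together with 1 − μ(I) for each measure μ other than U. There are at most ten of them, and none depends on j. The ranges (γ_j⁴, γ_j) are disjoint. So, with probability at least 1 − 10ε, each of these numbers is at most γ⁴ or at least γ. Condition on such a j.

Suppose first that ℓ ≤ γ⁴. Then ℓ̂ ≤ 2γw, so copies fill at least a 1 − 2γ fraction of any room. By (F3), their expected total length is at least (1 − 2γ)·4ℓ/(4β).

Now suppose that ℓ ≥ γ. Form Ī by extending I to any wall within distance γ⁴. Lemmas 2–4 apply to Ī, and every measure satisfies μ(Ī) − μ(I) ≤ 8γ⁴.

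The weighted number of copies given to Ī is at least 4. For β = 3/2, this is because the restriction on ℓ prevents Ī from being exceptional. For β = 19/12, an exceptional interval gets six further copies from D or D′, which supplies the missing unit.

It remains to show that if μ gives k ∈ {1, 2, 3, 6} copies to Ī, then I receives k copies with probability at least 1 − γ. There are two possibilities.

- If (1) holds, or if (2) holds and 1 − μ(I) ≥ γ, then μ(I) ≥ kℓ + γ²/2. The room therefore has length at least kℓ + k/N ≥ kℓ̂.
- Otherwise, (2) holds and 1 − μ(I) ≤ γ⁴. This includes our only use of (2) for U, where U(I) = 1. The room is then all of (0, 1) with probability at least 1 − γ. Condition (2) gives ℓ ≤ 1/k, so ℓ̂ ≤ 1/k and k copies fit.

The lemma follows because γ ≤ ε. □

**Theorem 6.** With correct predictions, Rrp uses at most (1 + O(ε))β^d·Opt + O(1) bins. Here β = 19/12 for arbitrary inputs and β = 3/2 for regular inputs.

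*Proof.* Choose an independent copy map for each coordinate. In each bin of Opt, replace the item I₁ × … × I_d by all products J₁ × … × J_d in which J_i is a copy of I_i. These products are containers of the item's class.

Two items in one bin have disjoint projections in some coordinate, so their containers are disjoint. Different containers of one item are also disjoint. Hence each bin becomes a configuration.

By independence, the containers of an item have expected total volume at least ((1 − 12ε)/β)^d times the item's volume. Take the expected number of occurrences of each configuration, and multiply it by (1 + O(ε))β^d. By Lemma 1, the resulting fractional solution covers every f_τ up to an additive constant. Covering the remainder and rounding the program cost O(1) bins. So the entire plan satisfies the stated bound. □

**Theorem 7.** With correct predictions, Rrp gives a strip packing of height at most (1 + O(ε))β^(d−1)·Opt + O(1). Here β = 19/12 for arbitrary inputs, and β = 3/2 if the input is regular or d = 2.

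*Proof.* Use bins of height L = 1/(εκ), stacked as they are opened. Cutting an optimal strip every L − 1 units shows that Opt/(L − 1) + 1 such bins suffice. After scaling, the last side of every item is tiny.

In the last coordinate, choose a uniform point of (0, 1). An interval containing the point receives 1/κ copies, which fill (0, 1). Other intervals receive none. This copy map preserves length in expectation, so the proof of Theorem 6 pays β only d − 1 times.

For d = 2, the items that survive in a bin have widths summing to at most 1, and we may reorder them. If none has width in (1/6 − η, 1/6], use Lemma 5 with β = 3/2. Otherwise, put one such item at the left wall. Use D with probability 1/6, and the uniform measure on (1/12, 1) with probability 5/6. The first gives the wall item six copies. The second has density 12/11 on all other items and gives each one copy. The sampling argument of Lemma 5 then gives each item expected length at least (1 − 12ε)(5/6)ℓ, which suffices. □

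## 4 Robustness Analysis

A wrong prediction can spread a few items over many planned bins. We avoid this by delaying the plan until the input can pay for it.

**Theorem 8.** For all λ, ε > 0, there is a deterministic algorithm for bins with O(log n) prediction bits, consistency at most (1 + λ)β^d + ε, and robustness at most (1 + 1/λ)Π^d + ε. The value of β is as in Theorem 6.

*Proof.* Let P be the number of bins in the plan. Let H be an online algorithm whose ratio is sufficiently close to Π^d [10]. Simulate the container assignment of Lemma 1 on the whole input, but send items to H until it has used at least λP bins.

Afterwards, place each item in its simulated container. Give that container a placeholder if it has none yet. If no placeholder is available, send the item to H.

With correct predictions, placeholders never run out, so the cost is at most (1 + λ)P + 1. With arbitrary predictions, a planned bin is used only after H has used λP bins. The total cost is then at most 1 + 1/λ times the cost of H, which runs on a subsequence of the input. □

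## 5 Lower Bounds

We first show that the base 3/2 cannot be improved. We hide random bits in item sizes by binary search, as Boyar et al. [4] do, and handle advice by a martingale argument, as Mikkelsen [18] does. The last coordinate amplifies the hidden bits. Early items are so thin that a small fraction of slightly oversized ones obstructs all later items.

**Theorem 9.** For every d ≥ 2 and c < (3/2)^(d−1), there is an α > 0 such that no algorithm with at most αn prediction bits has consistency at most c. This holds for bins and strips, for randomized algorithms, and on regular inputs.

*Proof.* Let T = 2^(d−1). Choose a small ε, then a large integer K, and let the integer M grow.

*The input.* There is one phase for each word in {short, long}^(d−1). Phase j, for 1 ≤ j ≤ T, has n_j = M/h_j items of height h_j = K^(2(j−T)).

For each of the first d − 1 coordinates, maintain an interval, initially (1/3, 1/2). If its midpoint is t, the next item has side t or 1 − t in that coordinate, according to whether the phase's letter is short or long.

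After the item is placed, declare it *bad* with probability ε, independently of everything else, and *good* otherwise. In each coordinate, keep the upper half of the interval if the item is short and good, or long and bad. Otherwise keep the lower half. The input does not depend on the algorithm.

Suppose two items have opposite letters in a coordinate. Their sides there sum to less than 1 if the earlier item is good, and to more than 1 if it is bad.

*The optimal cost.* Push short sides against the left wall and long sides against the right wall. Good items of different phases then have disjoint bases. All good items therefore fit in M bins, with one column per phase. Stack the bad items separately. With probability 1 − o(1), in both versions,

Opt ≤ (1 + 2εT)M + T.

*The online cost.* Fix the algorithm's random bits and its prediction string. Let H be the height it uses, stacking its bins in the bin version.

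Every short projection contains 1/3 or 2/3 in its interior. Mark one such point. An item *matches* s ∈ {1/3, 2/3}^(d−1) if its marks agree with s in all its short coordinates.

Fix s and consider only matching items. Two of them have overlapping bases if they belong to the same phase, or if the earlier one is bad. In either case their height intervals are disjoint. Let Y_j be the union of the height intervals in phase j.

For phase j, divide the height axis into windows of length Kh_j. Assign each item to the window containing its bottom. Call an item *fresh* if its window contains no earlier bad item of this phase. Let X_j be the number of fresh items.

Freshness is decided before the item's own random bit is drawn. By Azuma's inequality, except with probability exp(−ε⁴M/2), at least εX_j − ε²n_j fresh items are bad. Each window contains at most one such item, and at most H/(Kh_j) + 1 windows are used. Thus

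h_j·X_j ≤ H/(εK) + 1/ε + εM.  (3)

In particular, (3) bounds the total height of the phase-j items in windows that never receive a bad item.

Now consider a later item, whose height is at least K²h_j. It cannot span a window containing a bad item of phase j. Its height interval therefore meets the items of such windows only within (K + 1)h_j of its two ends. This overlap is at most a 4/K fraction of its height. Consequently,

Σ_j |Y_j| ≤ H + Σ_j |Y_j ∩ ⋃_(i>j) Y_i| ≤ H + T·(H/(εK) + 1/ε + εM) + 4T²M/K.

An item with k short sides matches a 2^(−k) fraction of all s. The average of the left side over s is therefore M(1 + 1/2)^(d−1). If (3) holds for all j and s, we obtain

H·(1 + T/(εK)) ≥ M·((3/2)^(d−1) − εT − 4T²/K) − T/ε.

Finally, n ≤ TK^(2T)M. For small enough α, a union bound shows that, with probability 1 − o(1), inequality (3) holds for all j, all s and all strings of at most αn bits. This is true for each choice of the algorithm's random bits. By averaging, some input satisfies the bound on Opt and has expected online cost at least 1 − o(1) times the bound just obtained. Taking ε small and K large proves the theorem. □

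Together with Theorem 7, this shows that the infimum of consistencies achievable with o(n) bits is exactly (3/2)^(d−1) for regular strip inputs. It is exactly 3/2 for arbitrary planar strip inputs.

We next show that even unlimited predictions cannot make square packing nearly optimal, because a position may depend on a real number that has not yet appeared. The colouring used below is a standard tiling argument in the style of de Bruijn [5].

**Theorem 10.** Every deterministic online algorithm for squares with real sizes has consistency at least 577/576, even if its prediction may be a finite string of any length.

*Proof.* Scale the bin to side 17. For t ∈ [0.0015, 0.0018], put

a = 1.01,  p = 2 − t,  q = 3 − (0.01 − 5t)/2,  u = q + p,  v = q + 4p.

Then q < 3, 2q > 3p, u + a + v = 17, u + a > 6 and u < 5. The input consists of M squares of size a, followed by 45M of size p and 12M of size q.

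We have Opt ≤ M. Place an a-square at [u, u + a]², and surround it by four rectangles:

| Rectangle | Contents |
|---|---|
| [0, u] × [0, u + a] | a column of 2 q-squares and a column of 3 p-squares |
| [0, u + a] × [u + a, 17] | a row of 2 q-squares and four rows of 3 p-squares |
| [u + a, 17] × [u, 17] | a column of 4 q-squares and four columns of 6 p-squares |
| [u, 17] × [0, u] | a row of 4 q-squares and a row of 6 p-squares |

*Table 2: One bin of the offline packing in Theorem 10.*

Over all M and all predictions, the algorithm uses only countably many left coordinates for a-squares. Both u and v are nonconstant affine functions of t. Choose t so that neither is such a coordinate.

Give the squares *nominal* sizes 1, 2 and 3. Take any bin of the algorithm. In each coordinate, assign a square the position equal to the largest total nominal size of a chain of disjoint projections lying before it. Actual sizes are at least 0.999 times nominal sizes, so every chain has nominal length at most 17. This gives an integer packing of the nominal squares that preserves all separations.

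Suppose this packing covers all 289 cells. Give cell (i, j), for 1 ≤ i, j ≤ 17, the value (−1)^i·ω^j, where ω is a primitive cube root of unity. The board sums to 1, while each 2 × 2 or 3 × 3 square sums to 0. So the bin contains a unit square.

If it contains exactly one, this colouring and its transpose show that both indices of its cell are multiples of 6. Its row then has 5 cells on one side and 11 on the other. The squares in that row are horizontally separated in the actual packing. Their actual lengths sum to u on one side, and to at least min(q + 4p, 3q + p) = v on the other. The a-square must therefore have left coordinate u or v, a contradiction.

Assign weights 1/2, 4 and 9 to the three sizes. Every bin of the algorithm has nominal area at most 288 or contains at least two a-squares. Its weight is thus at most 288. The input has weight 288.5M, which proves the bound. □

## 6 Concluding Remarks

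On regular inputs, frequency predictions with placeholders are optimal among sublinear predictions for strips, and within a factor 3/2 of optimal for bins. For arbitrary inputs we have not determined the exponential base, which lies between 3/2 and 19/12. The whole loss comes from one missing copy for the exceptional intervals of Lemma 3. We do not know whether that loss is necessary.

The number of classes in Rrp is very large, so the algorithm is of theoretical interest. It would be useful to find a small classification with similar guarantees.

## Appendix (Offline Packing)

An offline algorithm can treat one coordinate by linear grouping [12], which saves one factor β.

**Theorem 11.** For fixed d ≥ 2 and ε > 0, arbitrary boxes can be packed without rotation into ((19/12)^(d−1) + ε)·Opt + O(1) bins in O(n log n) time.

*Proof.* Classify items by their first d − 1 sides only. There are Q = O(1) classes, and each container base has volume at least b = N^(1−d). The *weight* of an item is the volume of its base divided by that of its container's base. Let V ≤ Opt be the total item volume.

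Put δ₁ = ε and δ_(i+1) = ε²bδ_i. Choose i ≤ m such that the items with height in (δ_(i+1), δ_i] have volume at most εV. Pack these items by Lemma 1 into containers of height 1. Identical containers fill at least a 2^(−d) fraction of a bin, so this costs O(ε)V + O(1) bins.

Call the remaining items *low* if their height is at most δ_(i+1), and *tall* otherwise. Put low items into containers of height w = εbδ_i, again by Lemma 1.

Within each class, sort the tall items by decreasing height. Divide them into groups of weight between G and G + 1, where G = 1 + εV/Q. The last group may be lighter. There are O(1) groups. Each group needs at most (1 + O(ε))G + O(1) containers whose height is that of its tallest item. Give each container of a first group its own bin, at a total cost of O(ε)V + O(1).

The other containers have O(1) shapes. Enumerate their configurations, solve the covering program, and round it up. It remains to bound the value of this program.

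Apply Lemma 5 to the first d − 1 coordinates of an optimal packing, and scale as in Theorem 6. We obtain a fractional packing of value (1 + O(ε))(19/12)^(d−1)·Opt. Each item contributes *columns* with its rounded base and its original height, and their number is at least its weight. Up to a factor 1 + O(ε) and an additive constant, the columns of one tall group accommodate the containers of the next.

For low items, divide each bin into layers of thickness w and choose a uniform height in each layer. Replace the low columns crossing that height by containers spanning the layer, and discard the other low columns. This preserves the low volume of each class in expectation.

A new container can overlap a tall column only in a layer containing that column's top or bottom. A bin has at most 1/(bδ_i) tall columns, so such layers have total thickness at most 2ε. Move the new containers of these layers into additional bins. This increases the fractional cost by a factor of at most 1 + 2ε. Rescaling ε completes the proof. □
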